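# The Price of Operational Repairs in Spatial Databases

Claude

*Autonomous unpublished manuscript*

## Abstract

An inconsistent spatial database can be repaired by shrinking its geometries. Rodríguez, Bertossi and Caniupán defined ideal repairs, which shrink geometries freely, and operational repairs, which apply a geometric operator to one conflicting pair at a time. We determine how much more area the best operational repair may lose, for denial constraints in which every geometry occurs in a topological atom. If all these atoms are interior intersections, the worst-case ratio is exactly 2. For the constraint that parcels with a common owner cannot internally intersect, with $k$ owners per parcel, it is $2-(2+o(1))\ln k/k$ as $k\to\infty$. If partial overlaps may also be forbidden, and at most $p$ geometries share an interior point, the ratio is $\Theta(p)$ in general and $\Theta(\sqrt p)$ for the parcels and buildings of the original running example. The lower bounds need no complexity assumption.

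## 1 Introduction

When a database violates its integrity constraints, the information that can still be trusted is usually taken to be what all its minimal repairs have in common [1]. What a user is told therefore depends on which instances count as repairs.

For spatial databases, Rodríguez, Bertossi and Caniupán [12] proposed two notions. An *s-repair* shrinks the geometries in any way that restores consistency. An *o-repair* must be reached through a sequence of standard operations, such as *Difference*, each applied to two conflicting geometries. In both cases the lost area is to be minimized. They regard the first notion as the ideal one, but base consistent query answering on the second, which a spatial DBMS can execute. They show by an example [12, Example 7] that the two minima can differ, and give no bound on the difference. The following instance shows the source of the difficulty.

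**Example 1.** Suppose that a building and a lake cannot internally intersect. Two buildings and two lakes each cover three unit squares of a $2\times2$ board.

| | NW | NE | SW | SE |
|---|---|---|---|---|
| building 1 | | ● | ● | ● |
| building 2 | ● | | ● | ● |
| lake 1 | ● | ● | | ● |
| lake 2 | ● | ● | ● | |

In each square, one object is in conflict with the other two. An s-repair takes the square from that object, and loses area 4 in total. However, any building and lake share two squares, and a *Difference* between them acts on both. In one of the two it shrinks the wrong object and leaves a conflict. Thus every o-repair loses area at least 5. □

An o-repair has to solve a vertex cover problem at every point of the plane, using the same sequence of operations for all points. We call the worst-case ratio between the two minimum losses the *price* of operational repairs.

There are several methods for cleaning spatial data, including rankings of the conflicting objects [2] and assignments of the individual faces of an overlay [3]. We know of no earlier bound on the price. In the relational case, the connection between minimum repairs and vertex covers is well established [7].

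For a single graph, a cover within a factor 2 of the optimum, in expectation, is obtained by deleting a random endpoint of each uncovered edge [10], or by growing a random maximal independent set [15]. Better factors are known for bounded degree [5], but those algorithms examine the whole graph, and in our setting the graph changes from point to point. The factor 2 is known to be a barrier for algorithms that see only a small part of the graph, by an argument of Trevisan reported in [9], and for online algorithms whose edge order is chosen by an adversary [14]. An o-repair has neither limitation. It is chosen with full knowledge of the instance, in any order, and at any computational cost.

Our contributions are the following. They concern denial constraints in which every spatial variable occurs in a topological atom, with the predicates read as in Section 2. (1) For constraints whose only topological predicate is *IIntersects*, the price is exactly 2. (2) For pairwise exclusions in which a tuple has at most $k$ conflicts at each point, the price is $2-(2+o(1))\ln k/k$. The upper bound comes from a new randomized repair procedure. (3) The lower bounds in (1) and (2) persist when *Difference* is replaced by arbitrary operators that separate one pair at a time and act locally, in the sense of Definition 4. On the same instances, operational repairs can lose almost all the consistent answers to a range query. (4) When *Overlaps* is also allowed, and at most $p$ geometries share an interior point, the price is $\Theta(p)$. For the two constraints of the running example of [12], it is $\Theta(\sqrt p)$.

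Section 2 recalls the two repair semantics. Section 3 treats interior intersections, and Section 4 treats partial overlaps. Section 5 lists some open problems.

## 2 Preliminaries

A *geometry* is a bounded subset of $\mathbb R^2$, possibly empty, that is the closure of its interior and has a boundary of area zero. Its area is $|g|$. The operations $\cap$ and $\setminus$ are regularized, that is, followed by taking the closure of the interior. When reasoning about points, we ignore the boundaries of the finitely many geometries involved.

We use two topological predicates:

- *IIntersects*, written $II(g,h)$, holds if $g\cap h\ne\emptyset$.
- *Overlaps*, written $OV(g,h)$, holds if $g\cap h$, $g\setminus h$ and $h\setminus g$ are all non-empty.

This is the usual set-theoretic reading. It agrees with the boundary-and-interior table of [12] on topological discs, and we use it also for disconnected geometries.

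An instance $D$ is a finite set of tuples $R(\bar a;g)$, with thematic values $\bar a$ that include a key, and a geometry $g$. A denial *spatial integrity constraint* (SIC) has the form
$$\bar\forall\,\neg\Big(\bigwedge_i R_i(\bar x_i;s_i)\wedge\varphi\wedge\bigwedge_j T_j(v_j,w_j)\Big),$$
where $\varphi$ is a thematic condition, the $T_j$ are topological predicates, and $v_j,w_j$ are among the $s_i$. We assume throughout that every $s_i$ occurs in a topological atom. In particular, a tuple with empty geometry takes part in no violation. We allow $\varphi$ to consult a purely relational table, which is needed only in (1) below.

**Definition 1** ([12, Definitions 5–8]). Let $\Psi$ be a finite set of SICs over $II$ and $OV$.

(a) An *s-repair* of $D$ is an instance that satisfies $\Psi$ and is obtained by replacing each geometry with a geometry contained in it.

(b) A *step* selects a current violation, one of its topological atoms, and one of the two arguments $g$ of that atom. Let $h$ be the other argument. For $II$, the step removes $g\cap h$ from $g$, and we say that $g$ is *cut* by $h$. For $OV$, it removes from $g$ the one of $g\cap h$ and $g\setminus h$ with smaller area, the former in case of a tie.

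(c) An *o-repair* is a consistent instance reached from $D$ by finitely many steps.

The *cost* of a repair is the sum of the areas lost by its tuples. □

The geometries of $D$ generate a finite Boolean algebra. Each step removes at least one atom of this algebra from a tuple, so every sequence of steps terminates.

**Definition 2.** Let $\mathrm{opt}_s$ be the infimum of the costs of the s-repairs, and $\mathrm{opt}_o$ the minimum cost of an o-repair. A repair that attains the corresponding value is *minimal*. The *price* of a class of pairs $(D,\Psi)$ is the least $\rho$ such that $\mathrm{opt}_o\le\rho\cdot\mathrm{opt}_s$ throughout the class. It is infinite if there is no such $\rho$. The *depth* of $D$ is the largest number of tuples whose geometries have a common interior point. □

When an s-repair is fixed, $t^0$ and $t^s$ denote the geometries of a tuple $t$ in $D$ and in that repair. During a sequence of steps, $t$ also denotes the current geometry of the tuple.

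## 3 Repairing Interior Intersections

We start with an upper bound that adapts the charging argument of Pitt [10].

**Proposition 1.** If $II$ is the only topological predicate in $\Psi$, then $\mathrm{opt}_o\le2\,\mathrm{opt}_s$.

**Proof:** Fix an s-repair. The tuples of a current violation do not form a violation in the s-repair. Hence one of its atoms $II(t,u)$ has $t^s\cap u^s=\emptyset$. For one of these tuples, say $t$, at least half the area of $t\cap u$ lies outside $t^s$. Cut $t$ by $u$, and repeat until the instance is consistent. Each tuple $t$ loses area at most $2|t^0\setminus t^s|$. □

The factor 2 is already needed for constraints of a very simple form.

**Definition 3.** An *exclusion constraint* is a SIC with two spatial database atoms and the single topological atom $II(s_1,s_2)$, whose thematic condition forces the two tuples to be different. For a set of such constraints, the *exclusion graph* $H$ joins two tuples if their thematic values forbid them to internally intersect. For a point $x$, $H_x$ is the subgraph induced by the tuples that contain $x$ in $D$. The *conflict degree* is the maximum degree of the graphs $H_x$. □

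**Example 2.** The constraint
$$\bar\forall\,\neg\big(R(i;s_1)\wedge R(j;s_2)\wedge i\ne j\wedge \mathit{Excl}(i,j)\wedge II(s_1,s_2)\big)\tag{1}$$
reads its exclusion graph from a table. For parcels with $k$ owners, let $\Psi_k$ consist of the constraints
$$\bar\forall\,\neg\big(R(i,y_1,\dots,y_k;s_1)\wedge R(j,z_1,\dots,z_k;s_2)\wedge i\ne j\wedge y_a=z_b\wedge II(s_1,s_2)\big)\tag{2}$$
for $1\le a,b\le k$. They say that parcels with a common owner cannot internally intersect. Under $\Psi_k$, no vertex of $H$ has $k+1$ pairwise non-adjacent neighbors. □

A shrunk instance satisfies a set of exclusion constraints exactly when, at every point $x$, the tuples that lost $x$ form a vertex cover of $H_x$. An s-repair can choose this cover separately on each atom of the algebra generated by $D$. So, if $\tau$ denotes the minimum size of a vertex cover,
$$\mathrm{opt}_s=\int\tau(H_x)\,dx.\tag{3}$$

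**Theorem 1.** (a) The price of SICs whose only topological predicate is $II$ is exactly 2, and so is the price of the fixed constraint (1).

(b) As $k\to\infty$, the price of $\Psi_k$ is
$$2-(2+o(1))\frac{\ln k}{k}.$$

(c) The same estimate holds for exclusion constraints on instances of conflict degree at most $k$.

We prove the upper and lower bounds in turn.

### 3.1 A Randomized Repair Procedure

The procedure repeatedly picks a tuple and subtracts it from its neighbors, except that occasionally a subtraction goes in the opposite direction. At points where the chosen tuple has many conflicts, such a reversal removes it before it has displaced all its neighbors. In this way a single sequence of operations responds to the different degrees at different points.

Without reversals, the procedure simulates at each point the random greedy algorithm analyzed by Veldt [15]. The potential function in the proof is modeled on the one used by Shearer [13] for independent sets in triangle-free graphs.

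**Proposition 2.** Let $\Psi$ consist of exclusion constraints, and suppose that no vertex of any $H_x$ has $k+1$ pairwise non-adjacent neighbors. If $L=1+\frac12+\dots+\frac1k>5$, then
$$\mathrm{opt}_o\le\Big(2-\frac{2L-4\ln L-10}{k}\Big)\mathrm{opt}_s .$$

**Proof:** Put $\theta_0=1/L^2$ and $\beta=2-10/L$. Let $\nu$ be the measure on $[0,\theta_0]$ consisting of a unit mass at 0 together with the density $\beta/(1-2\theta)$. Its total mass $M$ satisfies $1\le M\le1+4\theta_0$.

*The procedure.* In a *round*, choose one of the $n$ tuples $v$ uniformly, and choose $\theta$ with distribution $\nu/M$. Go through the neighbors $u$ of $v$ in $H$ in uniformly random order. For each of them independently, cut $u$ by $v$ with probability $1-\theta$, and otherwise cut $v$ by $u$. Skip the cut if the two geometries do not internally intersect. Every cut that is performed is a step.

Rounds are repeated until the instance is consistent. This happens at the latest when every tuple has been chosen with $\theta=0$, so the expected number of rounds is $O(n\log n)$.

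Fix a point $x$, and call a tuple *alive* while it contains $x$. We say that $u$ *kills* $w$ if $w$ loses $x$ when it is cut by $u$. Suppose the chosen tuple is alive and has $d\ge1$ live neighbors. The probability that it is still alive when a given one of them is reached is
$$r_\theta(d)=\frac1d\sum_{i=0}^{d-1}(1-\theta)^i=\int_0^1(1-\theta y)^{d-1}\,dy .$$

*An auxiliary function.* Set $f(0)=1$ and $f(d)=\beta\int_0^{\theta_0}r_\theta(d)\,d\theta$ for $d\ge1$. By the choice of $\nu$,
$$\int(1-2\theta)\,r_\theta(d)\,d\nu=1+f(d)\qquad(d\ge1).\tag{4}$$
On the positive integers, $f$ is a mixture of decreasing exponentials. Since $f(1)=\beta\theta_0<\frac12$, it is decreasing and convex on all the non-negative integers. Writing $\delta(a)=f(a-1)-f(a)$, we get
$$f(b)-f(a)\ge(a-b)\,\delta(a)\qquad(a\ge1,\ b\ge0).\tag{5}$$
Next, let
$$F(a)=af(a)=\beta\sum_{i=1}^a\frac{1-(1-\theta_0)^i}{i}.$$
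This function is increasing, and
$$a(a-1)\delta(a)=F(a)-a\big(F(a)-F(a-1)\big)\ge F(a)-\beta.\tag{6}$$
Since $\sum_{i\ge1}(1-\theta_0)^i/i=2\ln L$, we also have
$$2L\ge F(k)\ge\beta(L-2\ln L)\ge2L-4\ln L-10.\tag{7}$$

*The potential.* Let $C$ be a minimum vertex cover of $H_x$, and let $O$ be the complementary independent set. Write $d_u$ for the number of live neighbors of $u$. For $c\in C$, write $a_c$ for the number of its live neighbors in $O$. By hypothesis, $a_c\le k$.

The *budget* of $c$ is $2-f(a_c)$ if $c$ is alive and has a live neighbor, and 0 otherwise. Budgets never increase, and a non-zero budget is at least 1. The *saving* of $c$ in a round is the decrease of its budget, minus 1 if $c$ dies in that round. Savings are therefore non-negative.

We claim that, from any state, the expected total saving in a round is at least the expected number of deaths in $O$. To simplify the formulas, we multiply all probabilities and expectations by $nM$ and call them *rates*.

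For adjacent live tuples, the rate at which $u$ kills $w$ is
$$\kappa(u,w)=\int\big((1-\theta)\,r_\theta(d_u)+\theta\, r_\theta(d_w)\big)\,d\nu\le M.$$
Only a live $c\in C$ with $a=a_c\ge1$ can kill a member of $O$. Fix such a $c$, and let $o$ range over its $a$ live neighbors in $O$. By (4), (5) and $d_c\ge a$,
$$\kappa(o,c)-\kappa(c,o)=f(d_o)-f(d_c)\ge(a-d_o)\,\delta(a).\tag{8}$$

The following events are pairwise disjoint.

1. A given $o$ kills $c$. This has rate $\kappa(o,c)$, and $c$ saves $1-f(a)$.
2. The tuple $c$ is chosen with $\theta=0$. This has rate 1. All its neighbors die, and $c$ saves $2-f(a)$.
3. A given live $c'\in C\setminus\{c\}$ is chosen with $\theta=0$. This has rate 1. Let $j$ be the number of common live neighbors of $c$ and $c'$ in $O$, all of which die. If $c$ survives, it saves at least $f(a-j)-f(a)$. If it dies, it saves $f(0)-f(a)$, which is no less. By (5), it saves at least $j\delta(a)$ in both cases.

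All the neighbors of an $o$ are in $C$, so the numbers $j$ in item 3 add up to $\sum_o(d_o-1)$. By (8), the rate of saving of $c$, minus the rate $\sum_o\kappa(c,o)$ at which it kills members of $O$, is at least
$$
\begin{aligned}
&2-f(a)+\sum_o\big((a-d_o)\delta(a)-Mf(a)+(d_o-1)\delta(a)\big)\\
&\qquad=2-f(a)+a(a-1)\delta(a)-MF(a)\\
&\qquad\ge2-\beta-f(1)-(M-1)F(k)\\
&\qquad\ge\frac{10}L-\frac2{L^2}-\frac8L\ \ge\ 0.
\end{aligned}
$$
Here we used (6) and (7). Summing over $c$ proves the claim.

Equivalently, the expected number of deaths in a round is at most the expected decrease of the total budget. The expected number of deaths at $x$ over all rounds is thus at most the initial total budget, which is at most $(2-F(k)/k)\,\tau(H_x)$. Integrating over $x$ and using (3) and (7) bounds the expected cost as stated. Some outcome costs no more than the expectation. □

The procedure uses only $H$ and $k$, and needs no knowledge of an optimal repair.

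### 3.2 Instances without Good Operational Repairs

One might hope to lower the price by admitting more operators, for instance one that divides an overlap between the two geometries. We prove the lower bound in a form that covers such extensions.

**Definition 4.** Consider exclusion constraints and an instance whose geometries are unions of *cells*, taken from a family of disjoint translates of the unit square.

A *local step* on two adjacent tuples is specified by a function that maps any two geometries $X,Y$ in the unit square to geometries $X'\subseteq X$ and $Y'\subseteq Y$ with disjoint interiors. In each cell that originally belonged to both tuples, this function is applied to their current portions of the cell.

A *local repair* is a consistent instance reached by local steps, at most one for each pair of tuples. The order of the steps and the function used in each step may depend arbitrarily on the instance. □

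A cut is the local step $(X,Y)\mapsto(X\setminus Y,Y)$, and no pair can be cut twice. Hence every o-repair of such an instance is a local repair.

We need one external result. Give independent uniform labels in $[0,1]$ to the vertices of the infinite $k$-regular tree $\mathbb T_k$. A random set of vertices is a *factor of i.i.d.* if the membership of each vertex is given by the same measurable, isomorphism-invariant function of the labeled tree rooted at that vertex. Its *density* is the probability that it contains a given vertex. Let $\alpha_k$ be the supremum of the densities of those factors that are almost surely independent sets. Rahman and Virág [11, Theorem 2.1] proved that
$$\alpha_k\le(1+o(1))\frac{\ln k}k\qquad(k\to\infty).\tag{10}$$

The construction below forces any sequence of steps, however long, to behave like such a factor. The tuples are labeled neighborhoods, as in Linial's neighborhood graphs [6]. The estimate on decreasing paths adapts an idea of Nguyen and Onak [8].

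**Proposition 3.** For every $k\ge3$ and $\varepsilon>0$, there is an instance for $\Psi_k$, and one for constraint (1), of conflict degree $k$ and with the following properties. Here $A$ is the sum of the areas of its geometries.

(a) There is a unique minimal s-repair, and it keeps area greater than $A/2$.

(b) Every local repair keeps area at most $(\alpha_k+\varepsilon)A$.

**Proof:** We choose the parameters in the following order.

- Take $m$ with $k^{4m}/m!\le\varepsilon/3$, and put $\ell=4m$.
- Take a finite connected $k$-regular bipartite graph $G$ of girth greater than $2\ell+3$, and a vertex $z$. We require $G$ to be so large that at most a fraction $\varepsilon/3$ of the vertices of $G-z$ are within distance $\ell+1$ of $z$. Regular graphs of arbitrarily large girth exist [4], and a component of the bipartite double cover of one of them will do.
- Take a finite set $Q$ so large that a uniformly random map $V(G)\to Q$ is injective with probability at least $1-\varepsilon/3$. We may assume $\varepsilon<1$.

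*The instance.* A *star* is a pair $(c,N)$ with $c\in Q$, $N\subseteq Q\setminus\{c\}$ and $|N|=k$. There is one tuple for each star. Its owners are the $k$ sets $\{c,c'\}$ with $c'\in N$. For constraint (1), the table lists the pairs of stars that have a common owner.

There is one cell for each injective map $\xi:V(G)\to Q$. It belongs to the geometries of the stars
$$t_\xi(v)=\big(\xi(v),\{\xi(u):uv\in E(G)\}\big),\qquad v\ne z.$$
Since $\xi$ is injective, these stars are distinct, and two of them have a common owner exactly when their vertices are adjacent. So $H_x$ is isomorphic to $G-z$ at every point of every cell.

*Proof of (a).* An independent set of the regular graph $G$ contains at most half the vertices. If it contains exactly half, it meets every edge, and by connectivity it is a side of the bipartition. Hence $G-z$ has a unique maximum independent set, the side that does not contain $z$. This set has more than half the vertices of $G-z$. Now (a) follows from (3).

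*Proof of (b).* Fix a local repair. For every adjacent pair of stars that it has not treated, append a cut. These cuts change nothing, because the instance is already consistent. Every adjacent pair now has a function and a *time*, its position in the sequence.

We can run this sequence on $G$ or on $\mathbb T_k$ under any labeling $\xi$ by elements of $Q$. Call a vertex $v$ *proper* if $\xi$ is injective on $v$ together with its neighbors and, in the case of $G$, $v\neq z$. A proper vertex has a star $t_\xi(v)$ and starts with the unit square. The other vertices start empty.

An edge between proper vertices receives the time and function of its pair of stars. Edges with a common endpoint receive different times, since their other endpoints have different labels. So we may process the edges in order of time, those with equal times simultaneously. Let $X_v$ be what remains at $v$. On $G$ with $\xi$ injective, this run reproduces the repair in the cell $\xi$.

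Now let the labels be independent and uniform in $Q$, and consider first $\mathbb T_k$. There are finitely many times, so $X_v$ is an isomorphism-invariant function of a bounded labeled neighborhood of $v$. For each point $y$ of the unit square, the vertices $v$ with $y$ in the interior of $X_v$ therefore form a factor of i.i.d. independent set. Integrating over $y$ gives
$$\mathbb E|X_v|\le\alpha_k\quad\text{on }\mathbb T_k.\tag{11}$$

The radius of that neighborhood may far exceed the girth of $G$, so (11) does not transfer directly. Call a path $v=v_0,v_1,\dots,v_j$ *decreasing* if all its edges have times, and these strictly decrease along the path. A step depends only on earlier steps at its two endpoints. Hence only steps on decreasing paths from $v$ can influence $X_v$.

Let $B$ be the event that a decreasing path of length $\ell$ starts at $v$. This event is determined by the labels within distance $\ell+1$ of $v$. If $B$ fails, those labels also determine $X_v$.

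Consider a fixed path of length $\ell$ in $\mathbb T_k$, and its $m$ edges $v_{4i}v_{4i+1}$, for $0\le i<m$. The time of an edge, taken as $\infty$ if it has none, depends only on the labels of its endpoints and their neighbors. These vertex sets are disjoint for the $m$ edges. Their times are thus independent and identically distributed, and they strictly decrease with probability at most $1/m!$. There are at most $k^\ell$ such paths from $v$, so $\Pr[B]\le\varepsilon/3$.

If $v\in V(G)$ is farther than $\ell+1$ from $z$, its ball of radius $\ell+1$ avoids $z$ and is isomorphic to the ball in $\mathbb T_k$. Give the two balls the same labels. The two runs then produce the same $X_v$ unless $B$ occurs. By (11), $\mathbb E|X_v|\le\alpha_k+\varepsilon/3$ on $G$.

The vertices near $z$ add at most $\varepsilon/3$ to the average of $\mathbb E|X_v|$ over $v\ne z$. Conditioning on $\xi$ being injective adds at most another $\varepsilon/3$. The resulting average is exactly the fraction of $A$ kept by the repair. □

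**Proof of Theorem 1:** The instances of Proposition 3 have $0<\mathrm{opt}_s<A/2$ and $\mathrm{opt}_o\ge(1-\alpha_k-\varepsilon)A$. So the prices in (b) and (c) are at least $2-2\alpha_k$, and (10) gives the lower bounds. Proposition 2 applies to both classes and gives the upper bounds, since $L=\ln k+O(1)$. Letting $k\to\infty$ and using Proposition 1 gives (a). □

**Remark 1.** Parts (a) and (b) remain true for simple rectilinear polygons. Place the cells in a row, and add to every geometry the same thin bar along their lower sides. An s-repair can delete the bar at arbitrarily small cost. On the cells, an o-repair still acts as a local repair. □

Although the lost area at most doubles, the effect on query answers can be much larger. A tuple is a *consistent answer* to a range query if its geometry intersects the query window in every minimal repair.

**Corollary 1.** For every $\varepsilon>0$, there are an instance for constraint (1) and a window, intersected by $N>0$ tuples, with more than $N/2$ consistent answers under minimal s-repairs and at most $\varepsilon N$ under minimal o-repairs.

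**Proof:** Apply Proposition 3 with error $\varepsilon/2$ and with $k$ so large that $\alpha_k\le\varepsilon/2$. Fix a minimal o-repair. In it, a tuple keeps each of its cells entirely or not at all. By averaging, some cell is kept by at most a fraction $\varepsilon$ of its tuples. The unique minimal s-repair leaves that cell to more than half of them. Take it as the window. □

## 4 Repairing Partial Overlaps

The running example of [12] has land parcels and buildings, subject to the following constraints. We omit the irrelevant attributes.
$$\bar\forall\,\neg\big(\mathit{LandP}(i;s_1)\wedge \mathit{LandP}(j;s_2)\wedge i\ne j\wedge II(s_1,s_2)\big),\tag{12}$$
$$\bar\forall\,\neg\big(\mathit{Building}(j;s_1)\wedge \mathit{LandP}(i;s_2)\wedge OV(s_1,s_2)\big).\tag{13}$$
Here, shrinking a parcel can create conflicts with the buildings inside it, and the price is no longer bounded.

It will be convenient to *discard* a tuple, that is, to make its geometry empty and pay for its whole area.

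**Lemma 1.** For SICs over $II$ and $OV$, if a sequence of steps and discards reaches a consistent instance at cost $c$, then $\mathrm{opt}_o\le c$.

**Proof:** Perform the steps and omit the discards. The steps are still available, because none of them uses a tuple after it has been discarded. At the end, every violation contains a discarded tuple, and that tuple occurs in a topological atom. Apply a step that shrinks it, and repeat. The process terminates, and changes only tuples whose whole area has been paid for. □

For the upper bounds below, fix an s-repair of cost $\Delta$, and let $E=\bigcup_t(t^0\setminus t^s)$. Then $|E|\le\Delta$, and $t^0$ and $t^s$ agree outside $E$. Call $t$ *firm* if $|t^0\cap E|<|t^0|/2$. We will use the following fact.

(F) Suppose a firm tuple $t$ has lost nothing outside $E$, and one of $t\cap u$ and $t\setminus u$ lies in $E$. Then that part is the strictly smaller one, so it is the part that an $OV$ step removes from $t$.

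**Theorem 2.** For SICs over $II$ and $OV$, and instances of depth at most $p\ge3$, the price is between $p/2$ and $2p$.

**Proof:** Discard the tuples that are not firm. We repair the others without removing anything outside $E$. Every current violation has an atom $T(t,u)$ that is false in the s-repair. If $t^s\cap u^s=\emptyset$, then $t\cap u\subseteq E$. Otherwise $T=OV$ and, after exchanging the arguments if necessary, $t^s\subseteq u^s$, so that $t\setminus u\subseteq E$. In either case, using (F) if $T=OV$, the step on $t$ removes only a part of $E$. The total cost is at most $\sum_t2|t^0\cap E|\le2p\Delta$, and Lemma 1 applies.

For the lower bound, register each building on one parcel, and impose (12) together with (13) restricted to a building and its own parcel. Take disjoint rectangles $X_1,X_2$ of area 1, and $U_1,U_2,V_1,V_2$ of area $p$. For $i=1,2$, there is a parcel $P_i=U_i\cup V_i\cup X_1\cup X_2$, on which $p-2$ buildings with geometry $V_i\cup X_i$ are registered. The depth is $p$.

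Removing $X_2$ from $P_1$ and $X_1$ from $P_2$ is an s-repair of cost 2. An o-repair must begin by removing $X_1\cup X_2$ from a parcel, say $P_1$. Unless a rectangle of area $p$ is removed, each building of $P_1$ must end up inside $P_1$, and so must lose $X_1$. The cost is at least $p$. □

In this lower bound, a parcel cannot be cut by the buildings of another parcel. Constraint (13) does permit such steps, and they reduce the price to a square root.

**Theorem 3.** For constraints (12) and (13), and instances of depth at most $p\ge3$, the price is between $\frac12\lfloor\sqrt{p-2}\rfloor$ and $6\sqrt p+6$.

**Proof:** *Lower bound.* Let $m=\lfloor\sqrt{p-2}\rfloor$. Take disjoint rectangles $X$ of area $m$, $Y_1,\dots,Y_m$ of area 1, and $U,V,W_1,\dots,W_m$ of area $m^2$. Put $Y=\bigcup_iY_i$. The instance has

- one parcel $P=U\cup V\cup X\cup Y$;
- $m$ outer buildings $W_i\cup X\cup Y_i$;
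- $m^2$ inner buildings, each with geometry $V\cup Y$.

Its depth is $m^2+2$. Removing $X$ from $P$, and $Y_i$ from the $i$-th outer building, is an s-repair of cost $2m$.

Suppose an o-repair costs less than $m^2$, so that it removes no rectangle $U$, $V$ or $W_i$. While $P$ is unchanged, the only possible steps remove $X\cup Y_i$ from the $i$-th outer building or from $P$. If $P$ never changes, the cost is $m(m+1)$. Otherwise $P$ loses some $Y_i$. At the end, each inner building shares $V$ with $P$ and does not contain $U$, so it must lie inside $P$. All $m^2$ inner buildings have then lost $Y_i$. Both cases contradict the assumption, so $\mathrm{opt}_o\ge m^2$.

*Upper bound.* Put $\lambda=\sqrt p$. Discard the parcels that are not firm. From now on, $P$ and $Q$ denote remaining parcels. For a building $b$, we say that $P$ is

- *foreign* to $b$ if $P^s\cap b^s=\emptyset$;
- *enclosed* by $b$ if $P^s\subseteq b^s$;
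- the *home* of $b$ if $\emptyset\ne b^s\subsetneq P^s$.

Exactly one of these holds, by (13) and $P^s\ne\emptyset$. By (12), if $b$ has a home, all other parcels are foreign to it.

*First phase: shrinking the parcels.* Leave the buildings unchanged, and apply the following rules as long as possible. Use rule 3 only when rules 1 and 2 do not apply.

1. If $P$ is enclosed by $b$ and $OV(P,b)$ holds, remove $P\setminus b$ from $P$.
2. If $P$ is foreign to $b$, $OV(P,b)$ holds, and $|P\cap b|>\lambda|P\cap b\cap P^s|$, remove $P\cap b$ from $P$.
3. If $P\ne Q$ and $II(P,Q)$ holds, remove $P\cap Q$ from $P$.

All the removed parts lie in $E$. So, by (F), each application is a step, and the phase terminates with parcels that are pairwise interior-disjoint.

The parcels of the s-repair are interior-disjoint, so the original parcels, discarded ones included, have total area at most $|E|+\Delta\le2\Delta$ inside $E$. The discards and the first phase thus cost at most $4\Delta$ together.

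Let $Z$ be the union of the sets $P\cap b\cap P^s$ removed by rule 2. The condition in that rule gives $|Z|\le2\Delta/\lambda$. Hence
$$\sum_b|b\cap Z|\le p|Z|\le2\lambda\Delta.\tag{14}$$

If $Q$ is foreign to $b$, then $Q\cap b\subseteq E$. As $Q$ always keeps the non-empty set $Q^0\setminus E$, it is never contained in $b$. Consequently, whenever rule 2 does not apply,
$$b\subseteq Q\quad\text{or}\quad|b\cap Q|\le\lambda|b\cap Q^s|.\tag{15}$$
Moreover, the sets $b\cap Q^s$ for foreign $Q$ are interior-disjoint parts of $b\setminus b^s$. Writing $e(b)=|b\setminus b^s|$, we have
$$\sum_{Q\text{ foreign to }b}|b\cap Q^s|\le e(b).\tag{16}$$

*Second phase: shrinking the buildings.* The parcels now stay fixed, so the buildings can be treated independently. Let $b$ overlap some parcel. Then it is contained in none. We define a target $b^*\subseteq b$ that overlaps no parcel and satisfies
$$|b\setminus b^*|\le(1+\lambda)e(b)+|b\cap Z|.\tag{17}$$

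Suppose first that $b$ has a home $P$ and $b\cap P\ne\emptyset$. Take $b^*=b\cap P$, which overlaps no parcel. A point of $b\setminus b^*$ either lies in $b\setminus b^s$ or is a point of $P^s$ that was removed from $P$. Rule 1 removes no point of $P^s$, and those removed by rule 2 lie in $Z$. When rule 3 cut $P$ by a parcel $Q$, that parcel was foreign to $b$. It did not contain $b$, since otherwise $b\cap P$ would now be empty. By (15), the cut removed area at most $\lambda|b\cap Q^s|$ within $b$. Each $Q$ cuts $P$ at most once, so (16) gives (17).

In the remaining case, let $b^*$ be $b$ minus all its foreign parcels. By (15) and (16), $|b\setminus b^*|\le\lambda e(b)$. The target is interior-disjoint from the foreign parcels and from the home, if there is one. An enclosed parcel $Q$ shares $Q^0\setminus E$ with $b$ and does not contain $b$. Since rule 1 does not apply, $Q\subseteq b$, and hence $Q\subseteq b^*$. So $b^*$ overlaps no parcel.

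If $|b\setminus b^*|\ge|b|/2$, discard $b$. Otherwise, apply steps to $b$ until it overlaps no parcel. These steps preserve $b^*$. Indeed, suppose that the current geometry contains $b^*$ and overlaps $Q$. Then $Q\not\subseteq b^*$, so $b^*$ lies either inside or outside $Q$. The part containing $b^*$ is the strictly larger one, and the step keeps it.

In both cases $b$ costs at most $2|b\setminus b^*|$. By (14) and (17), the total cost is at most
$$4\Delta+2\big((1+\lambda)\Delta+2\lambda\Delta\big)=(6\lambda+6)\Delta.$$
Lemma 1 completes the proof. □

The lower-bound instance has $m^2+m+1$ tuples, and the depth never exceeds the number of tuples. So the price of (12) and (13) on instances with at most $n$ tuples is $\Theta(\sqrt n)$.

**Remark 2.** For each of the other topological predicates admitted in [12], with the transformations prescribed there, forbidding it between distinct tuples has infinite price, already for two tuples. For *Equals*, take two equal squares. For a containment predicate, take two properly nested squares in the required position. Removing a tiny part of the inner square from the outer one restores consistency. For *Touches* and *Intersects*, take two squares with a common side and remove a thin strip along it. In all these cases $\mathrm{opt}_s=0<\mathrm{opt}_o$. □

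## 5 Conclusions

We have measured how closely the operational repair semantics of [12] follows the ideal one. For interior intersections it loses at most twice the optimal area. This factor cannot be lowered by a better order of operations, or by other pairwise operators that are local in the sense of Definition 4. Under exclusion constraints of conflict degree $k$, we also obtained the exact asymptotic second-order term. With *Overlaps*, the price grows with the depth of the instance, linearly in general and as a square root for parcels and buildings.

These are worst-case results, and the instances of Proposition 3 are very large. We do not know the price of exclusion constraints for convex geometries. We also do not know the exact price of the building-and-lake constraint of Example 1, which lies between $5/4$ and 2.
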